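\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\SPD}{\mathbb S_{++}}
\newcommand{\AI}{\mathrm{AI}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\dai}{d_{\AI}}
\newcommand{\dth}{d_{\Th}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\CR}{\operatorname{CR}}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\operatorname{op}}}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\norm}[1]{\lVert #1\rVert}
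\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Jcal}{\mathcal J}

\title{Online Training Geometry:\\
Competitive Completion, Sharp Exponents, and a Kronecker Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer that receives constraints \(A_t^\top PA_t=R_t\) one at a time
must update its positive cometric \(P\) before it sees the next one.  We
determine how much affine-invariant movement this requires, relative to the
best trajectory in hindsight.  Taking the nearest completion at every step
has unbounded competitive ratio, even for \(2\times2\) matrices.  We construct
a deterministic rule with ratio \(O(d^{3/2}\min\{d,\sqrt{\log 2T}\})\) on
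every sequence of \(T\) convex constraints on \(d\times d\) positive definite
matrices.  The exponent \(3/2\) is optimal: at most \(d^3\) scalar
observations of one rank-one perturbation of the reference force ratio
\(\Omega(d^{3/2}/\log d)\) on every deterministic rule.  In a Euclidean space
of the same dimension the corresponding exponent is \(1\).  For block-diagonal
geometries with blocks of size \(b\), the optimal ratio over polynomial
horizons is \(d\sqrt b\) up to logarithmic factors.  Kronecker geometries
admit no finite ratio, even with randomization.  The upper bounds come from a
Steiner point for convex cones.  The same construction shows that convex sets
can be chased with ratio \(n(n+1)\) in every \(n\)-dimensional Hilbert
geometry.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Preconditioned training methods maintain a positive matrix and revise it as
data arrive.  The matrix may be full, as in natural gradient
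\citep{amari1998}, diagonal, as in the usual form of AdaGrad
\citep{duchi2011}, or a Kronecker product, as in K-FAC and Shampoo
\citep{martens2015,gupta2018}.  One batch constrains only part of this matrix.

\citet{li2026information} models a batch by a full-column-rank channel
\(A\in\R^{d\times m}\) and a visible target \(R\in\SPD^m\).  In the
affine-invariant Riemannian metric (AIRM), the point of the fiber
\(\{Q\in\SPD^d:A^\top QA=R\}\) nearest to \(P\) is the canonical completion
\begin{equation}
  \Psi_{P,A}(R)=P+PAR_0^{-1}(R-R_0)R_0^{-1}A^\top P,
  \qquad R_0=A^\top PA,
  \label{eq:canonical}
\end{equation}
and it lies at distance \(\dai(R_0,R)\) from \(P\)
\citep[Theorem 5.2]{li2026information}.  This solves one step with one
channel.  That paper leaves aside the choice of a trajectory, simultaneous
views, and Kronecker families.  All three enter the following question.

\begin{quote}
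When the channel keeps changing, can an optimizer meet every constraint while
moving almost as little as one that knows all constraints in advance?  How
does the answer depend on the structure imposed on its geometry?
\end{quote}

Iterating \eqref{eq:canonical} does not achieve this.  In a normed space the
question would be the convex body chasing problem of \citet{friedman1993}.
Here two different structures are involved.  The constraints are convex for
the linear structure of the matrices, while distance is logarithmic and the
cone is curved.  Fibers are in general not geodesically convex, and AIRM
distance is not linearly convex.

Our solution uses the order of the cone.  After homogenization, every
feasible trajectory can be rescaled into a decreasing chain of positive
matrices.  Let \(h_t\) be the support function of the set of endpoints of
such chains at time \(t\).  The rule is
\begin{equation}
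  P_t\oplus I_d\ \propto\
  \int_{\Theta\succ0}\Theta^{-1}(\det\Theta)^a e^{-h_t(\Theta)}\dd\Theta,
  \label{eq:intro-rule}
\end{equation}
with the domain and the exponent \(a\) specified in Section~\ref{sec:spd}.
Integration by parts shows that \(P_t\) meets the current constraint exactly.
Monotonicity of \(h_t\) and concentration of the integrand bound its movement.

For \(d\times d\) matrices with diagonal blocks of size \(b\), let
\(\CR_{\AI}(d,b,T)\) be the best deterministic competitive ratio over \(T\)
steps.  Our main result is that, for \(d\ge4\) and \(T\ge d^3\),
\begin{equation}
  \boxed{
  \frac{d\sqrt b}{448\log d}
  \le\CR_{\AI}(d,b,T)
  \le C\,d\sqrt{(b+\log d)\log T}.}
  \label{eq:intro-main}
\end{equation}
In a Euclidean space of the same dimension the ratio is
\(O(\sqrt{db\log T})\) and \(\Omega(\sqrt{db})\)
\citep{sellke2020,friedman1993}.  Over polynomial horizons, affine-invariant
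movement therefore costs an extra factor \(\sqrt d\), up to logarithms, at
every block size.

\paragraph{Contributions.}
The two sides of \eqref{eq:intro-main} are the main theorems.  The other
results show how far the method extends and where competitiveness fails.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
  \item \emph{Competitive completion.}  The rule \eqref{eq:intro-rule}
  handles arbitrary convex constraints, including simultaneous views.  It
  does not need to know \(T\), and its ratio stays bounded as \(T\to\infty\).
  On the full cone with the Thompson metric, its ratio over unbounded
  horizons is \(O(d^2)\), which is the optimal order.
  \item \emph{Sharp exponents.}  The lower bound in \eqref{eq:intro-main}
  uses only one-dimensional channels, all consistent with one fixed matrix.
  \item \emph{General mechanism.}  Convex sets can be chased in every
  \(n\)-dimensional Hilbert geometry with ratio \(n(n+1)\), whatever the
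  shape of the domain.
  \item \emph{Kronecker obstruction.}  For Kronecker products with factors of
  sizes at least \(3\) and \(2\), every randomized rule has ratio
  \(\Omega(\sqrt T)\).
\end{enumerate}

\paragraph{Scope.}
The constraints are inputs and must be met exactly.  The guarantees concern
movement of the geometry.  We make no claim about training loss or running
time.  The lower bound in \eqref{eq:intro-main} is for deterministic rules.

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model}
defines the problem.  Section~\ref{sec:conic} gives the construction for
general cones, and Section~\ref{sec:spd} sharpens it for positive matrices.
Sections~\ref{sec:lower} and~\ref{sec:kronecker} contain the lower bounds.

\section{Related Work}
\label{sec:related}

\paragraph{Completion of positive matrices.}
The channel model and its one-step solution are due to
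\citet{li2026information}, who also characterizes the targets that diagonal
and block families can realize.  Static projection onto structured families
is studied in \citet{li2026structured}.  The map \eqref{eq:canonical} is also
a Gaussian information projection, so its iteration is a form of iterative
proportional scaling \citep{speed1986}.  Related LogDet projections are used
in metric learning \citep{davis2007}.  Our subject is the length of the whole
trajectory.

\paragraph{Convex body chasing.}
\citet{friedman1993} conjectured that convex sets in Euclidean space can be
chased competitively, and \citet{bubeck2019} proved it.  The Steiner point was
applied to nested requests by \citet{bubeck2020}.  For general requests in
dimension \(N\), \citet{argue2021} and \citet{sellke2020} obtained the
Euclidean ratio \(O(\min\{N,\sqrt{N\log T}\})\), and Sellke obtained ratio
\(N\) in every norm.  \citet{christianson2026} proved that order \(N\) is
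necessary in every norm over unbounded horizons.

We take two ideas from this literature.  One is to write the chosen point in
two ways, related by integration by parts, so that one formula gives
feasibility and the other gives stability.  The other is to replace a factor
\(\sqrt N\) by \(\sqrt{\log T}\) through concentration.  The normed-space
theorems do not apply globally to our problem, because the distortion between
AIRM and any fixed norm grows exponentially with the radius.  The decreasing
chains and the conic Steiner point are introduced here to remove that
dependence.

\paragraph{Positive, curved, and nonconvex variants.}
\citet{bhattacharya2023} chase packing and covering constraints in the
orthant, with \(\ell_1\) movement and slightly relaxed constraints.  Dynamic
regret on manifolds \citep{hu2023} concerns geodesically convex losses on
bounded domains.  \citet{bubeck2021} show that convex chasing with several
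servers can fail to be competitive.  Our Kronecker obstruction has one server
and scalar linear constraints.

\paragraph{Tools.}
Deriving concentration from a Brunn--Minkowski or Pr\'ekopa--Leindler
inequality follows \citet{maurey1991} and \citet{arias1998}.  The potential
used for general cones is the characteristic function of
\citet{vinberg1963}.  Our main lower bound combines the sign-revealing
adversary of \citet{friedman1993} with an elimination argument of the kind
used for metrical task systems \citep{borodin1992}.

\section{Information Requests and Online Completion}
\label{sec:model}

For \(P,Q\in\SPD^d\), the AIRM and Thompson distances are
\[
  \dai(P,Q)=\fro{\log(P^{-1/2}QP^{-1/2})},
  \qquad
  \dth(P,Q)=\opnorm{\log(P^{-1/2}QP^{-1/2})}.
\]
Both are invariant under congruence, and \(\dth\le\dai\).  The inequality
\(\dth(P,Q)\le\delta\) is equivalent to
\(e^{-\delta}P\preceq Q\preceq e^\delta P\).  We write \(P[u]=u^\top Pu\).
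The letters \(c,C\) denote positive absolute constants that may change from
line to line.

Let \(b\) divide \(d\).  Let \(\Jcal_b\) be the space of symmetric
block-diagonal \(d\times d\) matrices with blocks of size \(b\), and put
\(\Fcal_b=\Jcal_b\cap\SPD^d\).  The case \(b=1\) is the diagonal family and
\(b=d\) is the full cone.  After a congruence, the initial geometry is
\(P_0=I\).

\begin{definition}[Online completion]
A \emph{request} is a nonempty, relatively closed subset of \(\Fcal_b\) that
is convex in \(\Jcal_b\).  An \emph{online rule} chooses \(P_t\in K_t\) as a
function of the requests \(K_1,\ldots,K_t\).  For
\(\bullet\in\{\AI,\Th\}\), put
\[
  \cost_\bullet=\sum_{t=1}^Td_\bullet(P_{t-1},P_t),
  \qquad
  \OPT_\bullet=\inf_{P_0^*=I,\ P_t^*\in K_t}\
  \sum_{t=1}^Td_\bullet(P_{t-1}^*,P_t^*).
\]
The number \(\CR_\bullet(d,b,T)\) is the infimum of all \(\rho\) such that
some online rule has \(\cost_\bullet\le\rho\OPT_\bullet\) on every sequence of
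at most \(T\) requests.  The value \(T=\infty\) allows all finite sequences.
\end{definition}

Requests include fibers \(\{A^\top PA=R\}\), tolerance bands
\(\{R^-\preceq A^\top PA\preceq R^+\}\), and intersections of these over
several channels, whenever they are nonempty in \(\Fcal_b\).  A \emph{scalar
request} is a fiber \(\{P[u]=r\}\) of a one-dimensional channel.

\begin{proposition}[Nearest completion is not competitive]
\label{prop:greedy}
For every \(B>0\) there is a finite sequence of scalar requests in
\(\SPD^2\), all satisfied by
\(P_*=\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)\), on
which iteration of \eqref{eq:canonical} has \(\cost_{\AI}>B\).
\end{proposition}

The proof, in Appendix~\ref{app:conic}, alternates between two nearly
parallel channels.

\section{Conic Steiner Points and Hilbert Geometry}
\label{sec:conic}

The basic construction needs only an ordered vector space.  Let \(\Ccal\) be a
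closed convex cone with nonempty interior and containing no line, in a
Euclidean space \(\Ecal\).  Write \(q\preceq q'\) for \(q'-q\in\Ccal\), and let
\(\Ccal^*\) be the dual cone.  Call \(h:\Ecal\to\R\) \emph{admissible} if it is
convex, positively homogeneous of degree one, and positive on
\(\Ccal^*\setminus\{0\}\).  Such a function is Lipschitz and grows linearly on
\(\Ccal^*\).  Inequalities between admissible functions are always meant on
\(\Ccal^*\).

Fix an interior point \(q_0\) of \(\Ccal\) and closed convex cones
\(\widehat K_t\subset\Ccal\) that meet the interior of \(\Ccal\).  Define
\begin{equation}
  \Omega_0=\{q_0\},
  \qquad
  \Omega_t=\widehat K_t\cap(\Omega_{t-1}-\Ccal),
  \qquad
  h_t(\theta)=\max_{q\in\Omega_t}\langle\theta,q\rangle.
  \label{eq:reachable}
\end{equation}
Thus \(\Omega_t\) consists of the endpoints of the chains
\(q_0\succeq q_1\succeq\cdots\succeq q_t\) with \(q_s\in\widehat K_s\) for
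\(s\ge1\).

\begin{lemma}[Decreasing chains]
\label{lem:chains}
Every \(h_t\) is admissible.  For \(t\ge1\), one has \(h_t\le h_{t-1}\), and
\(\nabla h_t\in\widehat K_t\) almost everywhere.
\end{lemma}

For admissible \(h\), define the \emph{conic Steiner point}
\begin{equation}
  M(h)=\int_{\Ccal^*}\nabla h(\theta)\,e^{-h(\theta)}\dd\theta.
  \label{eq:conic-steiner}
\end{equation}

\begin{lemma}[Order reversal]
\label{lem:order}
If \(h\ge h'\) are admissible, then \(M(h)\preceq M(h')\).
\end{lemma}

So \(M(h_t)\) lies in \(\widehat K_t\), depends only on the past, and
increases with \(t\).  The length of an increasing sequence can be bounded
from its endpoints, and this gives a competitive rule.

To state the result, let \(\Dcal\subset\R^n\) be bounded, open, and convex.
Put \(\hat x=(x,1)\), and let \(\Ccal\subset\R^{n+1}\) be the closed cone
generated by \(\{\hat x:x\in\Dcal\}\).  The Hilbert distance on \(\Dcal\) is
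\[
  d_H(x,y)=\min\{\log(\lambda/\lambda'):
  \lambda'\hat x\preceq\hat y\preceq\lambda\hat x,\ \lambda'>0\}.
\]

\begin{theorem}[Chasing in every Hilbert geometry]
\label{thm:hilbert}
Let \(x_0\in\Dcal\), and let \(K_1,\ldots,K_T\subset\Dcal\) be nonempty,
convex, and relatively closed.  Take \(q_0=\hat x_0\), and let
\(\widehat K_t\) be the closed cone generated by \(\{\hat x:x\in K_t\}\).  Then
\(M(h_t)\) is a positive multiple of \(\hat x_t\) for some \(x_t\in K_t\), and
\begin{equation}
  \boxed{
  \sum_{t=1}^Td_H(x_{t-1},x_t)
  \le n(n+1)\sum_{t=1}^Td_H(x_{t-1}^*,x_t^*)}
  \label{eq:hilbert}
\end{equation}
for every trajectory with \(x_0^*=x_0\) and \(x_t^*\in K_t\).
\end{theorem}

The proofs are in Appendix~\ref{app:conic}.  For \(d\times d\) matrices the
bound \eqref{eq:hilbert} has order \(d^4\).  The next section reaches the
optimal exponent by inserting a determinant weight into
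\eqref{eq:conic-steiner}.

\section{SPD Realization and Competitive Completion}
\label{sec:spd}

Consider the space of \(2d\times2d\) matrices
\[
  \Ecal=\{S\oplus sI_d:S\in\Jcal_b,\ s\in\R\},
\]
with the trace inner product and Lebesgue measure.  Its cone \(\Ccal\) of
positive semidefinite elements is self-dual.  Put \(\widehat P=P\oplus I_d\)
and \(q_0=I_{2d}\).  Let \(\widehat K_t\) be the closed cone generated by
\(\{\widehat P:P\in K_t\}\), and define \(h_t\) by \eqref{eq:reachable}.  The
homogenizing coordinate is repeated \(d\) times so that returning from
\(\Ecal\) to \(\Fcal_b\) increases distances by at most a constant factor.

Fix
\begin{equation}
  a=4b+\log_2(4d).
  \label{eq:exponent}
\end{equation}
For admissible \(h\), define a probability measure \(\mu_h\) on the interior
of \(\Ccal\), with normalizing constant \(Z(h)\), and a positive definite
matrix \(X(h)\in\Ecal\) by
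\begin{equation}
  \mu_h(\mathrm d\Theta)=\frac{(\det\Theta)^ae^{-h(\Theta)}}{Z(h)}\dd\Theta,
  \qquad
  X(h)=\E_{\mu_h}\Theta^{-1}.
  \label{eq:weighted}
\end{equation}
The \emph{Steiner completion} \(P_t\) is defined by
\(X(h_t)=s_t\widehat P_t\) with \(s_t>0\).

\begin{theorem}[Competitive completion]
\label{thm:upper}
The Steiner completion is an online rule.  On every sequence of \(T\)
requests in \(\Fcal_b\),
\begin{equation}
  \boxed{
  \cost_{\AI}\le
  C\,d\sqrt{(b+\log2d)\min\{db,\log2T\}}\ \OPT_{\Th}}
  \label{eq:upper-ai}
\end{equation}
and
\begin{equation}
  \cost_{\Th}\le C\,d\,(b+\log2d)\OPT_{\Th}.
  \label{eq:upper-th}
\end{equation}
\end{theorem}

Inequality \eqref{eq:upper-ai} is stronger than an AIRM competitive ratio,
since the offline trajectory is charged only the smaller Thompson distance.
Its proof rests on a concentration estimate that is uniform in \(h\).

\begin{lemma}[Uniform concentration]
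\label{lem:concentration}
Let \(h\) be admissible, let \(\Theta\sim\mu_h\), and put
\(Y=X(h)^{-1/2}\Theta^{-1}X(h)^{-1/2}\).  Then
\(\E\opnorm{Y-I}^2\le C\).  For all \(U_1,\ldots,U_m\in\Ecal\) with
\(\fro{U_j}\le1\),
\begin{equation}
  \Bigl(\E\max_{j\le m}\langle U_j,Y-I\rangle^2\Bigr)^{1/2}\le C\,\Gamma_m,
  \qquad
  \Gamma_m=\sqrt{\frac{\min\{db,\log2m\}}{a}}.
  \label{eq:concentration}
\end{equation}
\end{lemma}

The potential \(\log Z(h_t)\) increases by \(O(ad)\OPT_{\Th}\) in total.
While it increases by a small constant, the lemma limits the movement to
\(O(\Gamma_T)\).  The product of these two quantities is
\eqref{eq:upper-ai}.  When the observations come from one fixed geometry, the
horizon drops out of the bound.

\begin{corollary}[Consistent views]
\label{cor:consistent}
There is an online rule with the following property.  If every request is an
intersection of fibers and all requests contain a common
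\(P_*\in\Fcal_b\), then for every \(T\),
\[
  \cost_{\AI}\le C\,d\sqrt{(b+\log2d)\log2d}\ \dth(I,P_*).
\]
\end{corollary}

Appendix~\ref{app:upper} proves the three statements of this section.

\section{Scalar Channels and Sharp Exponents}
\label{sec:lower}

The upper bound allows arbitrary convex requests and a moving comparator.  The
next theorem nearly matches it with scalar requests and a fixed comparator.

\begin{theorem}[Hidden rank-one geometry]
\label{thm:lower}
Let \(d\ge4\).  For every deterministic online rule on \(\Fcal_b\), there are
a matrix \(P_*\in\Fcal_b\) with \(\operatorname{rank}(P_*-I)=1\) and a
sequence of at most \(d^3\) scalar requests, all containing \(P_*\), such that
\begin{equation}
  \boxed{
  \cost_{\Th}\ge\frac{d\sqrt b}{64},
  \qquad
  \dai(I,P_*)\le7\log d.}
  \label{eq:lower}
\end{equation}
\end{theorem}

The hidden direction consists of one of at least \(d/2\) labels together with
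about \(b/2\) signs.  Every measurement takes the same value on all directions
that are still possible.  The adversary reveals a sign for the label on which
the rule currently places most weight, and each such sign forces a move of
order \(b^{-1/2}\).  A label is discarded only after all its signs have been
revealed.  The rule therefore pays for the signs of all labels but one, while
the comparator makes a single rank-one move.

\begin{corollary}[Optimal ratios]
\label{cor:sharp}
Let \(d\ge4\).
\begin{enumerate}[label=(\roman*),leftmargin=*]
  \item For \(T\ge d^3\), the bounds \eqref{eq:intro-main} hold for both
  \(\CR_{\AI}\) and \(\CR_{\Th}\).  In particular, for fixed \(k\ge3\) and
  \(T=d^k\), both ratios equal \(d^{3/2+o(1)}\) on the full cone and
  \(d^{1+o(1)}\) on the diagonal family.
  \item Over unbounded horizons on the full cone,
  \[
    c\,d^2\le\CR_{\Th}(d,d,\infty)\le C\,d^2,
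    \qquad
    c\,d^2\le\CR_{\AI}(d,d,\infty)\le C\,d^{5/2}.
  \]
\end{enumerate}
\end{corollary}

The lower bounds in (ii) are inherited from the tangent space through the
theorem of \citet{christianson2026}.  No other result in this paper uses that
theorem.  Proofs are in Appendix~\ref{app:lower}.

\section{The Kronecker Obstruction}
\label{sec:kronecker}

Diagonal and block families are convex cones, so the average
\eqref{eq:weighted} stays inside them.  The Kronecker family
\[
  \Fcal_\otimes=\{G\otimes H:G\in\SPD^p,\ H\in\SPD^q\}
\]
is not convex.  Consider online completion with both the rule and the offline
trajectory confined to \(\Fcal_\otimes\), starting from \(I\).

\begin{theorem}[Kronecker geometry cannot be chased]
\label{thm:kronecker}
Let \(p\ge3\), \(q\ge2\), and \(n\ge2\).  There is a distribution on sequences
of \(T=4n^2\) scalar requests such that every sequence has
\(\OPT_{\AI}\le C\sqrt{pq}\,n\), while every deterministic or randomized
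online rule has
\begin{equation}
  \boxed{\E\cost_{\Th}\ge\frac{n(n-1)}{16}.}
  \label{eq:kronecker}
\end{equation}
For fixed \(p,q\), the competitive ratio in either metric is therefore
\(\Omega(\sqrt T)\), even against an oblivious adversary.
\end{theorem}

Two scalar requests that tie the factors together put an upper bound on a
Schur complement of \(G\).  The rule then cannot express uncertainty about a
regression coefficient by inflating the residual variance.  It has to commit
to a value, and it pays again each time a digit of the coefficient is
revealed.  Appendix~\ref{app:kronecker} gives the construction.

\section{Discussion}
\label{sec:discussion}

\paragraph{What the results show.}
Full, block, and diagonal geometries all have an evolution law whose movement
is within a polynomial factor of the best possible.  For deterministic rules
over polynomial horizons, the exponent of that factor is now determined at
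every block size.

\paragraph{Invisible directions.}
Canonical completion leaves unchanged whatever the current channel does not
see.  This is optimal for one step and can be arbitrarily wasteful over many.
The Steiner completion uses past requests to choose the invisible part.

\paragraph{Structured optimizers.}
Expressivity asks whether a family can realize a target.  Following a sequence
of realizable targets is a separate requirement.  Every request in
Theorem~\ref{thm:kronecker} is realizable, and a short Kronecker trajectory
meets them all, yet no online rule can find a comparably short one.

\paragraph{Boundaries.}
Logarithmic factors separate the two sides of \eqref{eq:intro-main}.  Over
unbounded horizons we determine the Thompson ratio of the full cone up to a
constant, but the AIRM exponent remains between \(2\) and \(5/2\).  We do not
know whether randomization improves the exponent \(3/2\), or whether the bound
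in Theorem~\ref{thm:hilbert} can be made linear in \(n\).

\paragraph{Computation.}
For fibers and tolerance bands, \(h_t(\Theta)\) is the value of a semidefinite
program and \(\mu_{h_t}\) is log-concave.  This suggests an implementation by
sampling, which we have not analyzed.

\section{Reproducibility and Ethics Statements}

\paragraph{Reproducibility.}
All results are proved in the appendices, and none depends on numerical
computation.  External theorems are stated where they are used.

\paragraph{Ethics and broader impact.}
The work uses no data and involves no human participants.  Its lower bounds
describe worst-case request sequences and do not rank existing optimizers on
practical workloads.

\begin{thebibliography}{99}

\bibitem[Amari(1998)]{amari1998}
S.~Amari.
Natural gradient works efficiently in learning.
\emph{Neural Computation}, 10(2):251--276, 1998.

\bibitem[Argue et~al.(2021)]{argue2021}
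C.~J. Argue, A.~Gupta, Z.~Tang, and G.~Guruganesh.
Chasing convex bodies with linear competitive ratio.
\emph{Journal of the ACM}, 68(5), 2021.

\bibitem[Arias-de-Reyna et~al.(1998)]{arias1998}
J.~Arias-de-Reyna, K.~Ball, and R.~Villa.
Concentration of the distances in finite dimensional normed spaces.
\emph{Mathematika}, 45:245--252, 1998.

\bibitem[Bhattacharya et~al.(2023)]{bhattacharya2023}
S.~Bhattacharya, N.~Buchbinder, R.~Levin, and T.~Saranurak.
Chasing positive bodies.
In \emph{FOCS}, 2023.  arXiv:2304.01889.

\bibitem[Borodin et~al.(1992)]{borodin1992}
A.~Borodin, N.~Linial, and M.~Saks.
An optimal on-line algorithm for metrical task system.
\emph{Journal of the ACM}, 39(4):745--763, 1992.

\bibitem[Bubeck et~al.(2019)]{bubeck2019}
S.~Bubeck, Y.~T. Lee, Y.~Li, and M.~Sellke.
Competitively chasing convex bodies.
In \emph{STOC}, 2019.  arXiv:1811.00887.

\bibitem[Bubeck et~al.(2020)]{bubeck2020}
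S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke.
Chasing nested convex bodies nearly optimally.
In \emph{SODA}, 2020.  arXiv:1811.00999.

\bibitem[Bubeck et~al.(2021)]{bubeck2021}
S.~Bubeck, Y.~Rabani, and M.~Sellke.
Online multiserver convex chasing and optimization.
In \emph{SODA}, 2021.

\bibitem[Christianson(2026)]{christianson2026}
N.~Christianson.
A linear lower bound for convex body chasing in every norm.
arXiv:2610.32670, 2026.

\bibitem[Davis et~al.(2007)]{davis2007}
J.~V. Davis, B.~Kulis, P.~Jain, S.~Sra, and I.~S. Dhillon.
Information-theoretic metric learning.
In \emph{ICML}, 2007.

\bibitem[Duchi et~al.(2011)]{duchi2011}
J.~Duchi, E.~Hazan, and Y.~Singer.
Adaptive subgradient methods for online learning and stochastic optimization.
\emph{Journal of Machine Learning Research}, 12:2121--2159, 2011.

\bibitem[Friedman and Linial(1993)]{friedman1993}
J.~Friedman and N.~Linial.
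On convex body chasing.
\emph{Discrete \& Computational Geometry}, 9(3):293--321, 1993.

\bibitem[Gupta et~al.(2018)]{gupta2018}
V.~Gupta, T.~Koren, and Y.~Singer.
Shampoo: Preconditioned stochastic tensor optimization.
In \emph{ICML}, 2018.

\bibitem[Hu et~al.(2023)]{hu2023}
Z.~Hu, G.~Wang, and J.~Abernethy.
Minimizing dynamic regret on geodesic metric spaces.
In \emph{COLT}, 2023.  arXiv:2302.08652.

\bibitem[Li(2026a)]{li2026information}
Z.~Li.
Information-induced training geometry: Exact reduction, canonical completion,
and structured expressivity.
arXiv:2609.12991, 2026.

\bibitem[Li(2026b)]{li2026structured}
Z.~Li.
Structured preconditioning in affine-invariant geometry: Projection,
certificates, and Kronecker separation.
arXiv:2607.12286, 2026.

\bibitem[Martens and Grosse(2015)]{martens2015}
J.~Martens and R.~Grosse.
Optimizing neural networks with Kronecker-factored approximate curvature.
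In \emph{ICML}, 2015.

\bibitem[Maurey(1991)]{maurey1991}
B.~Maurey.
Some deviation inequalities.
\emph{Geometric and Functional Analysis}, 1:188--197, 1991.

\bibitem[Pr\'ekopa(1973)]{prekopa1973}
A.~Pr\'ekopa.
On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.

\bibitem[Sellke(2020)]{sellke2020}
M.~Sellke.
Chasing convex bodies optimally.
In \emph{SODA}, 2020.  arXiv:1905.11968.

\bibitem[Speed and Kiiveri(1986)]{speed1986}
T.~P. Speed and H.~T. Kiiveri.
Gaussian Markov distributions over finite graphs.
\emph{Annals of Statistics}, 14(1):138--150, 1986.

\bibitem[Vinberg(1963)]{vinberg1963}
E.~B. Vinberg.
The theory of convex homogeneous cones.
\emph{Transactions of the Moscow Mathematical Society}, 12:340--403, 1963.

\end{thebibliography}

\appendix

\section{Proofs for Nearest Completion and General Cones}
\label{app:conic}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
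Let \(u_\pm=e_1\pm\varepsilon e_2\), and alternate the two requests
\(P[u_\pm]=P_*[u_\pm]\) indefinitely.  By \eqref{eq:canonical} and the
Sherman--Morrison formula, a step with channel \(u\) that changes \(P[u]\)
from \(r_0\) to \(r\) has length \(|\log(r/r_0)|\) and adds
\((r^{-1}-r_0^{-1})uu^\top\) to \(P^{-1}\).

Suppose the total length is at most \(B\).  Then
\(e^{-B}I\preceq P_t\preceq e^BI\) for all \(t\), and \(P_t\) converges to a
matrix \(P_\infty\) that lies in both fibers.  Subtracting the two constraints
gives \((P_\infty)_{12}=1/2\), so
\[
  |(P_\infty^{-1})_{12}|=\frac1{2\det P_\infty}\ge\tfrac12e^{-2B}.
\]
At every step \(r,r_0\ge e^{-B}\).  The step therefore changes
\((P^{-1})_{12}\) by at most
\(\varepsilon|r^{-1}-r_0^{-1}|\le\varepsilon e^B|\log(r/r_0)|\).  This entry
starts at zero, so \(\tfrac12e^{-2B}\le\varepsilon Be^B\).  For small
\(\varepsilon\) this is false, and then some finite prefix has length greater
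than \(B\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chains}]
We show by induction that \(\Omega_t\) is compact and contains an interior
point of \(\Ccal\).  If \(\Omega_{t-1}\) is compact, then \(\Omega_t\) is a
closed subset of the compact set \(\{q:0\preceq q\preceq q_0\}\).  If
\(q'\in\Omega_{t-1}\) and \(q\in\widehat K_t\) are interior points of
\(\Ccal\), then \(\varepsilon q\preceq q'\) for small \(\varepsilon>0\), so
\(\varepsilon q\in\Omega_t\).  It follows that the support function \(h_t\) is
admissible.

Each point of \(\Omega_t\) is dominated by a point of \(\Omega_{t-1}\), which
gives \(h_t\le h_{t-1}\) on \(\Ccal^*\).  The convex function \(h_t\) is
differentiable almost everywhere.  At such a point its gradient is the
maximizer in \eqref{eq:reachable}, which lies in \(\widehat K_t\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Let \(\phi\in\Ccal^*\), so that \(\Ccal^*+\varepsilon\phi\subset\Ccal^*\) for
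\(\varepsilon>0\).  Since \(h\) is Lipschitz and grows linearly on
\(\Ccal^*\), dominated convergence gives
\[
  \langle\phi,M(h)\rangle
  =\lim_{\varepsilon\downarrow0}\frac1\varepsilon
  \int_{\Ccal^*}\bigl(e^{-h(\theta)}-e^{-h(\theta+\varepsilon\phi)}\bigr)\dd\theta
  =\lim_{\varepsilon\downarrow0}\frac1\varepsilon
  \int_{\Ccal^*\setminus(\Ccal^*+\varepsilon\phi)}e^{-h(\theta)}\dd\theta.
\]
The last expression can only increase when \(h\) decreases on \(\Ccal^*\).
Hence \(\langle\phi,M(h')-M(h)\rangle\ge0\) for every \(\phi\in\Ccal^*\), and
so \(M(h')-M(h)\in\Ccal\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
For interior \(q\), put
\(\varphi(q)=\int_{\Ccal^*}e^{-\langle\theta,q\rangle}\dd\theta\).  This
function is decreasing for \(\preceq\) and homogeneous of degree \(-(n+1)\).
Moreover \(M(\langle\cdot,q\rangle)=\varphi(q)q\).  Lemma~\ref{lem:order},
applied to linear functions, gives
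\begin{equation}
  q\preceq q'
  \quad\Longrightarrow\quad
  q\preceq q'\preceq\frac{\varphi(q)}{\varphi(q')}\,q.
  \label{eq:characteristic}
\end{equation}

Write \(M_t=M(h_t)\).  By Lemmas~\ref{lem:chains} and~\ref{lem:order},
\(\varphi(q_0)q_0=M_0\preceq M_1\preceq\cdots\), so each \(M_t\) is interior.
For \(t\ge1\) it lies in \(\widehat K_t\), because its integrand takes values
in that closed convex cone.  Since \(K_t\) is relatively closed, the points of
\(\widehat K_t\) interior to \(\Ccal\) are the positive multiples of
\(\hat x\) with \(x\in K_t\).  This defines \(x_t\in K_t\).  By
\eqref{eq:characteristic},
\begin{equation}
  \sum_{t=1}^Td_H(x_{t-1},x_t)
  \le\sum_{t=1}^T\log\frac{\varphi(M_{t-1})}{\varphi(M_t)}
  =\log\frac{\varphi(M_0)}{\varphi(M_T)}.
  \label{eq:telescoping}
\end{equation}

Let \(\delta_t=d_H(x_{t-1}^*,x_t^*)\) and \(L=\sum_t\delta_t\).  By the
definition of \(d_H\), we can successively choose positive multiples \(q_t\)
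of \(\hat x_t^*\) with \(e^{-\delta_t}q_{t-1}\preceq q_t\preceq q_{t-1}\).
Then \(q_T\in\Omega_T\) and \(q_T\succeq e^{-L}q_0\), so
\(h_T\ge e^{-L}h_0\).  A change of variables gives
\(M(\lambda h)=\lambda^{-n}M(h)\) for \(\lambda>0\).  Lemma~\ref{lem:order}
now yields \(M_T\preceq e^{nL}M_0\).  The right side of
\eqref{eq:telescoping} is therefore at most \(n(n+1)L\).
\end{proof}

\section{Proofs for Competitive Completion}
\label{app:upper}

We use the following consequences of \eqref{eq:exponent}:
\begin{equation}
  a\ge6,
  \qquad
  2^a\ge4d\cdot9^b,
  \qquad
  \kappa:=\dim\Ecal+2ad\le3ad.
  \label{eq:a-facts}
\end{equation}
The space \(\Ecal\) has dimension at most \(2db\).  It contains the inverses
and square roots of its positive definite elements, and it is preserved by
congruence with its own elements.  The function
\(\Theta^{-1}(\det\Theta)^a=\operatorname{adj}(\Theta)(\det\Theta)^{a-1}\) has
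polynomial growth, so \(X(h)\) is well defined.

\begin{lemma}[Feasibility]
\label{lem:feasible}
For admissible \(h\), one has \(aX(h)=\E_{\mu_h}\nabla h\).  The Steiner
completion satisfies \(P_0=I\) and \(P_t\in K_t\) for \(t\ge1\).
\end{lemma}

\begin{proof}
The function \(\chi(\Theta)=\one_{\Ccal}(\Theta)(\det\Theta)^ae^{-h(\Theta)}\)
is locally Lipschitz on \(\Ecal\), because the determinant vanishes on the
boundary of \(\Ccal\).  Almost everywhere in \(\Ccal\),
\(\nabla\chi=(a\Theta^{-1}-\nabla h)\chi\).  Both \(\chi\) and \(\nabla\chi\)
are integrable, so \(\int\nabla\chi=0\).  This is the stated identity.

Since \(\nabla h_0=I_{2d}\), we get \(P_0=I\).  For \(t\ge1\),
Lemma~\ref{lem:chains} gives \(X(h_t)\in\widehat K_t\).  The matrix \(X(h_t)\)
is positive definite and \(K_t\) is relatively closed, so \(P_t\in K_t\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concentration}]
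Write \(\mu=\mu_h\) and let \(\pi\) be its density.  Note that \(\E Y=I\).

\emph{Step 1: an inequality for two sets.}
Take positive definite \(\Theta,\Theta'\in\Ecal\), with corresponding matrices
\(Y,Y'\).  Let \(e^{\lambda_1},\ldots,e^{\lambda_{2d}}\) be the eigenvalues of
\(\Theta^{-1}\Theta'\), which is similar to \(Y(Y')^{-1}\).  Then
\[
  \frac{\det\bigl((\Theta+\Theta')/2\bigr)^2}{\det\Theta\,\det\Theta'}
  =\prod_i\frac{(1+e^{\lambda_i})^2}{4e^{\lambda_i}}
  =\prod_i\cosh^2(\lambda_i/2).
\]
Together with convexity of \(h\), this gives
\[
  \pi(\Theta)\pi(\Theta')
  \le\pi\Bigl(\frac{\Theta+\Theta'}2\Bigr)^2\prod_i\cosh^{-2a}(\lambda_i/2).
\]
The Pr\'ekopa--Leindler inequality \citep{prekopa1973} states that
nonnegative measurable functions with \(f(x)g(y)\le w((x+y)/2)^2\) for all
\(x,y\) satisfy \(\int f\int g\le(\int w)^2\).  Apply it with
\(f=\pi\one_{S}\), \(g=\pi\one_{S'}\), and \(w\) a multiple of \(\pi\).  For
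measurable sets \(S,S'\) in the interior of \(\Ccal\), we obtain
\begin{equation}
  \mu(S)\mu(S')
  \le\sup_{\Theta\in S,\ \Theta'\in S'}\ \prod_i\cosh^{-2a}(\lambda_i/2).
  \label{eq:two-set}
\end{equation}

\emph{Step 2: the operator norm.}
Fix a unit vector \(v\) and \(r>0\).  Markov's inequality gives
\(\mu(Y[v]\le2)\ge1/2\).  If \(Y[v]\ge r/2\) and \(Y'[v]\le2\), then some
\(e^{\lambda_i}\) is at least \(r/4\).  For that index,
\(\cosh^2(\lambda_i/2)\ge e^{\lambda_i}/4\ge r/16\).  By \eqref{eq:two-set},
\[
  \mu(Y[v]\ge r/2)\le2(16/r)^a.
\]
Choose a \(1/4\)-net with at most \(9^b\) points in the unit sphere of each
block, and add one unit vector of the homogenizing block.  The union
\(\mathcal N\) has at most \(2d\cdot9^b\) points, and the standard net
estimate gives \(\opnorm Y\le2\max_{v\in\mathcal N}Y[v]\).  A union bound and
\eqref{eq:a-facts} yield
\begin{equation}
  \mu(\opnorm Y\ge r)\le(32/r)^a.
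  \label{eq:op-tail}
\end{equation}
Since \(a\ge6\), this proves \(\E\opnorm{Y-I}^2\le C\).

Let \(\Gcal=\{\opnorm Y\le128\}\).  By \eqref{eq:op-tail},
\(\mu(\Gcal)\ge1/2\), and integration of the tail gives
\(\E[\opnorm Y^2\one_{\Gcal^c}]\le2\cdot128^2\cdot4^{-a}\).  On \(\Gcal^c\) we
have \(\fro{Y-I}^2\le2d\opnorm Y^2\).  Since \(4d\le2^a\),
\begin{equation}
  \E\bigl[\fro{Y-I}^2\one_{\Gcal^c}\bigr]\le128^2\,2^{-a}\le C/a.
  \label{eq:bad-event}
\end{equation}

\emph{Step 3: Gaussian tails on \(\Gcal\).}
The symmetric matrix \(W=(Y+Y')^{-1/2}(Y-Y')(Y+Y')^{-1/2}\) has eigenvalues
\(\tanh(\lambda_i/2)\).  If both points lie in \(\Gcal\), then
\(\fro{Y-Y'}\le256\fro W\).  Using
\(\cosh^{-2}x=1-\tanh^2x\le e^{-\tanh^2x}\), we get
\begin{equation}
  \prod_i\cosh^{-2a}(\lambda_i/2)
  \le e^{-a\fro W^2}
  \le e^{-a\fro{Y-Y'}^2/256^2}.
  \label{eq:gaussian-cost}
\end{equation}
Let \(f_j=\langle U_j,Y-I\rangle\), and let \(\nu_j\) be a median of \(f_j\)
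conditional on \(\Gcal\).  Each of the sets \(\Gcal\cap\{f_j\le\nu_j\}\) and
\(\Gcal\cap\{f_j\ge\nu_j\}\) has measure at least \(1/4\).  The function
\(f_j\) is \(1\)-Lipschitz in \(Y\), so \eqref{eq:two-set} and
\eqref{eq:gaussian-cost} give
\begin{equation}
  \mu\bigl(\Gcal\cap\{|f_j-\nu_j|\ge r\}\bigr)\le8e^{-ar^2/256^2}.
  \label{eq:gaussian-tail}
\end{equation}
Because \(\E f_j=0\), estimates \eqref{eq:bad-event} and
\eqref{eq:gaussian-tail} imply
\[
  |\nu_j|\,\mu(\Gcal)
  \le\E\bigl[|f_j-\nu_j|\one_{\Gcal}\bigr]+\E\bigl[|f_j|\one_{\Gcal^c}\bigr]
  \le C/\sqrt a.
\]
Now
\[
  \max_j|f_j|
  \le\max_j|f_j-\nu_j|\one_{\Gcal}+\max_j|\nu_j|+\fro{Y-I}\one_{\Gcal^c}.
\]
By a union bound in \eqref{eq:gaussian-tail}, the first term has \(L^2\) norm
at most \(C\sqrt{\log(2m)/a}\).  The other two have \(L^2\) norm at most
\(C/\sqrt a\).  This proves \eqref{eq:concentration} with \(\log2m\) in place
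of the minimum.

Finally, apply the case \(m=1\) to each element of an orthonormal basis of
\(\Ecal\) and sum.  This gives \(\E\fro{Y-I}^2\le Cdb/a\).  Since
\(|f_j|\le\fro{Y-I}\), the bound with \(db\) follows.
\end{proof}

\begin{lemma}[Movement in one phase]
\label{lem:phase}
There is an absolute constant \(\sigma_0\in(0,1/2]\) with the following
property.  Let \(g_0\ge g_1\ge\cdots\ge g_m\) be admissible, and suppose that
\[
  \sigma:=\norm{1-e^{g_m-g_0}}_{L^2(\mu_{g_m})}\le\sigma_0.
\]
Then
\[
  \sum_{j=1}^m\dai(X(g_{j-1}),X(g_j))\le C\sigma\Gamma_m,
  \qquad
  \sum_{j=1}^m\dth(X(g_{j-1}),X(g_j))\le C\sigma.
\]
\end{lemma}

\begin{proof}
All expectations are taken under \(\mu_{g_m}\), and \(Y\) is the matrix of
Lemma~\ref{lem:concentration} for \(h=g_m\).  Put
\[
  w_j=e^{g_m-g_j},
  \qquad
  z_j=\E w_j,
  \qquad
  B_j=\E[(Y-I)w_j].
\]
Then \(0<w_0\le\cdots\le w_m=1\) and \(B_m=0\).  The numbers \(z_j\) increase
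from \(z_0\ge1-\sigma\ge1/2\) to \(1\).  Since \(\mu_{g_j}\) has density
\(w_j/z_j\) with respect to \(\mu_{g_m}\),
\[
  V_j:=X(g_m)^{-1/2}X(g_j)X(g_m)^{-1/2}=I+B_j/z_j.
\]

Choose \(U_j\in\Ecal\) of unit Frobenius norm with
\(\fro{B_j-B_{j-1}}=\langle U_j,B_j-B_{j-1}\rangle\).  The increments of
\(w_j\) are nonnegative and sum to \(1-w_0\).  Hence, by Cauchy--Schwarz and
Lemma~\ref{lem:concentration},
\begin{align*}
  \sum_j\fro{B_j-B_{j-1}}
  &=\E\sum_j\langle U_j,Y-I\rangle(w_j-w_{j-1})\\
  &\le\E\Bigl[(1-w_0)\max_j|\langle U_j,Y-I\rangle|\Bigr]
  \le C\sigma\Gamma_m.
\end{align*}
Likewise,
\[
  \sum_j\opnorm{B_j-B_{j-1}}\le\E\bigl[(1-w_0)\opnorm{Y-I}\bigr]\le C\sigma.
\]
For either norm, let \(\ell=\sum_j\norm{B_j-B_{j-1}}\).  Since \(B_m=0\), we
have \(\norm{B_j}\le\ell\) for all \(j\), and therefore
\[
  \sum_j\norm{V_j-V_{j-1}}
  \le2\ell+\ell\sum_j\Bigl(\frac1{z_{j-1}}-\frac1{z_j}\Bigr)\le3\ell.
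\]
As \(V_m=I\), the operator-norm estimate shows that all \(V_j\succeq I/2\) if
\(\sigma_0\) is small enough.

Suppose \(V,V'\succeq I/2\).  The AIRM length of the straight segment gives
\(\dai(V,V')\le2\fro{V-V'}\).  Also \(V'\preceq(1+2\opnorm{V-V'})V\), and the
same holds with the roles exchanged, so \(\dth(V,V')\le2\opnorm{V-V'}\).
Apply these bounds to \(V_{j-1},V_j\) and use congruence invariance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The matrix \(P_t\) depends only on \(K_1,\ldots,K_t\), and it is feasible by
Lemma~\ref{lem:feasible}.

\emph{Step 1: removing the homogenization.}
For either metric and \(s,s'>0\), the triangle inequality gives
\[
  d_\bullet(P,P')
  \le d_\bullet(sP,s'P')+d_\bullet(sI_d,s'I_d)
  \le2\,d_\bullet(s\widehat P,s'\widehat{P'}).
\]
It therefore suffices to bound the length of the sequence \(X(h_t)\).

\emph{Step 2: the total change of the potential.}
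Let \((P_t^*)\) be a feasible trajectory, and let \(L_t\) be its Thompson
length up to time \(t\).  The matrices \(q_t=e^{-L_t}(P_t^*\oplus I_d)\)
decrease with \(t\), so \(q_T\in\Omega_T\).  They also satisfy
\(q_T\succeq e^{-2L_T}I_{2d}\).  Taking the infimum over trajectories gives
\begin{equation}
  e^{-\tau/\kappa}h_0\le h_T\le h_0,
  \qquad
  \tau:=2\kappa\OPT_{\Th}.
  \label{eq:sandwich}
\end{equation}
A change of variables gives \(Z(\lambda h)=\lambda^{-\kappa}Z(h)\).  Hence
\(\log Z(h_T)-\log Z(h_0)\le\tau\).  Differentiating the same identity twice
at \(\lambda=1\) gives \(\E_{\mu_h}h^2=\kappa(\kappa+1)\).

\emph{Step 3: the case \(\tau\le\sigma_0/4\).}
By \eqref{eq:sandwich},
\[
  0\le1-e^{h_T-h_0}\le h_0-h_T\le(e^{\tau/\kappa}-1)h_T\le\frac{2\tau}\kappa h_T.
\]
The chain \(h_0,\ldots,h_T\) thus has \(\sigma\le4\tau\le\sigma_0\).  By
Lemma~\ref{lem:phase}, the AIRM length is at most \(C\tau\Gamma_T\) and the
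Thompson length is at most \(C\tau\).

\emph{Step 4: the case \(\tau>\sigma_0/4\).}
Extend \(h_t\) to real \(t\in[0,T]\) by linear interpolation.  These functions
are admissible and nonincreasing in \(t\), and \(\log Z(h_t)\) is continuous
and nondecreasing.  Split \([0,T]\) into at most
\(1+\tau/\sigma_0^2\le C\tau\) intervals, on each of which \(\log Z\)
increases by at most \(\sigma_0^2\).

For one such interval \([t',t'']\), form the chain indexed by its endpoints
and the integers between them.  It has at most \(T\) steps.  Since
\(0\le1-e^{h_{t''}-h_{t'}}\le1\),
\[
  \sigma^2\le\E_{\mu_{h_{t''}}}\bigl[1-e^{h_{t''}-h_{t'}}\bigr]
  =1-\frac{Z(h_{t'})}{Z(h_{t''})}\le\sigma_0^2.
\]
Apply Lemma~\ref{lem:phase} to every interval and use the triangle inequality
at the endpoints.  The two lengths are again at most \(C\tau\Gamma_T\) and
\(C\tau\).

In both cases, substituting \(\tau\le6ad\OPT_{\Th}\) and
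\(a\le C(b+\log2d)\) proves \eqref{eq:upper-ai} and \eqref{eq:upper-th}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistent}]
Maintain the intersection of all requests so far, starting from \(\Fcal_b\).
Pass it to the Steiner completion whenever it changes, and otherwise stay in
place.  (If it becomes empty, the hypothesis fails and the rule may choose any
feasible points.)  Under the hypothesis, each intersection is the nonempty
intersection of an affine subspace with the open subset \(\Fcal_b\) of
\(\Jcal_b\).  Every change lowers its dimension, so at most \(d^2\) requests
are passed on.  They all contain \(P_*\), so \(\OPT_{\Th}\le\dth(I,P_*)\).
Apply \eqref{eq:upper-ai}.
\end{proof}

\section{Proofs for the Sharp Exponents}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put \(\eta=1/(16d)\) and \(\Lambda=128d^2\).  In each block, call
\(\lceil b/2\rceil\) of the coordinate vectors \emph{labels} and the remaining
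\(\lfloor b/2\rfloor\) \emph{probes}.  There are at least \(d/2\) labels.

\emph{Step 1: states and tests.}
The adversary maintains a nonempty set of \emph{live} labels.  It also assigns
signs to some pairs \((e,f)\), where \(e\) is a label and \(f\) is a probe of
the same block.  Initially all labels are live and no sign is assigned.  A
\emph{candidate} is a vector
\[
  v=e+\sum_f\varepsilon_ff,
\]
where \(e\) is live, the sum runs over the probes in the block of \(e\), and
\(\varepsilon_f\in\{\pm1\}\) equals the sign of \((e,f)\) whenever that sign
has been assigned.  A \emph{test} is a vector \(u\in\{0,\pm1,\pm2\}^d\) with
\((u^\top v)^2=1\) for every candidate \(v\).  Its request is
\begin{equation}
  P[u]=\Lambda+\norm u_2^2.
  \label{eq:test-request}
\end{equation}

The state will change only by assigning a sign or removing a label, so the set
of candidates only shrinks.  For any final candidate \(v\), the matrix
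\(P_*=I+\Lambda vv^\top\in\Fcal_b\) therefore satisfies every request made.
Since \(\norm v_2^2\le d\) and \(d\ge4\),
\[
  \dai(I,P_*)\le\log(1+128d^3)\le7\log d.
\]

For a position \(P\) of the rule, write \(Q=P/\Lambda\).  Call \(P\)
\emph{settled} if \(|Q[u]-1|\le\eta\) for every current test \(u\).  Whenever
the position is not settled, the adversary requests \eqref{eq:test-request}
for a violating test.  Since \(\norm u_2^2\le4d=\eta\Lambda/2\), the new value
of \(Q[u]\) lies in \([1,1+\eta/2]\).  The Thompson cost of each request is
therefore at least
\begin{equation}
  \min\Bigl\{\log\frac1{1-\eta},\ \log\frac{1+\eta}{1+\eta/2}\Bigr\}
  \ge\frac\eta4=\frac1{64d}.
  \label{eq:request-cost}
\end{equation}

\emph{Step 2: properties of a settled position.}
For a block \(\beta\), call a vector in \(\{0,\pm1,\pm2\}^d\) a
\emph{\(\beta\)-test} if it is supported in \(\beta\) and has inner product
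\(\pm1\) with every candidate supported in \(\beta\).  Each probe of \(\beta\)
is a \(\beta\)-test.  So is each signed sum of all the live labels of
\(\beta\), where the empty sum is zero.  A sum of one \(\beta\)-test from each
block is a test.  Because \(Q\) is block diagonal, a settled position
satisfies
\begin{equation}
  |Q[u]-Q[u']|\le2\eta
  \qquad\text{for any two \(\beta\)-tests \(u,u'\).}
  \label{eq:block-tests}
\end{equation}

The average of \(Q[u]\) over signed sums of the live labels is the sum of the
corresponding diagonal entries.  Hence
\(\sum_{e\text{ live}}Q[e]\ge1-\eta\).  Choose a live label \(e\) maximizing
\(x=Q[e]\), and let \(\beta\) be its block.  Then
\begin{equation}
  x\ge\frac{1-\eta}d\ge8\eta.
  \label{eq:heavy}
\end{equation}
If \(f\) is a probe of \(\beta\), then \(b\ge2\).  Apply
\eqref{eq:block-tests} to \(f\) and to the signed sums in \(\beta\), and
average over the signs.  This gives
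\begin{equation}
  Q[f]\le\lceil b/2\rceil x+2\eta\le bx.
  \label{eq:probe}
\end{equation}

\emph{Step 3: updating the state.}
When the position \(P\) is settled and at least two labels are live, the
adversary updates the state at the label \(e\) just chosen.  We claim that
every \(P'=\Lambda Q'\) settled for the new state satisfies
\begin{equation}
  \delta:=\dth(P,P')\ge\frac1{8\sqrt b}.
  \label{eq:update-cost}
\end{equation}

Suppose first that some pair \((e,f)\) has no sign.  The adversary assigns it
a sign \(s\) with \(s\,e^\top Qf\le0\).  In the new state both \(f\) and
\(f-2se\) are \(\beta\)-tests.  Indeed, \(f-2se\) has inner product \(-s\)
with the candidates of label \(e\), and \(\pm1\) with the other candidates in
\(\beta\).  Put \(y=e-sf\).  By \eqref{eq:block-tests},
\[
  4\,e^\top Q'y=Q'[f-2se]-Q'[f]\le2\eta,
\]
whereas \(e^\top Qy\ge x\).  Since
\(\opnorm{Q^{-1/2}(Q'-Q)Q^{-1/2}}\le\exp(\delta)-1\), estimates
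\eqref{eq:heavy} and \eqref{eq:probe} give
\[
  \frac x2\le e^\top(Q-Q')y
  \le(\exp(\delta)-1)\sqrt{Q[e]\,Q[y]}
  \le(\exp(\delta)-1)\,x\,(1+\sqrt b).
\]
Thus \(\exp(\delta)\ge1+1/(4\sqrt b)\), which implies
\eqref{eq:update-cost}.

Suppose instead that all pairs \((e,f)\) have signs, as is always the case
when \(b=1\).  The adversary removes \(e\) from the live labels.  Let \(u\) be
the sum of the remaining live labels in \(\beta\).  In the new state \(u\) and
\(u\pm e\) are \(\beta\)-tests, so
\[
  Q'[e]=\tfrac12\bigl(Q'[u+e]+Q'[u-e]\bigr)-Q'[u]\le2\eta\le x/4.
\]
Hence \(\delta\ge\log4\), and \eqref{eq:update-cost} holds again.

\emph{Step 4: counting.}
The adversary can continue unless the position is settled and only one label
is live.  Removing a label takes \(\lfloor b/2\rfloor+1\) updates at that
label.  So this situation can arise only after at least
\[
  (d/2-1)(\lfloor b/2\rfloor+1)\ge db/8
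\]
updates.  By \eqref{eq:update-cost} and the triangle inequality, the Thompson
cost is then at least \(d\sqrt b/64\).

Let the adversary stop as soon as the cost reaches \(d\sqrt b/64\).  By the
preceding paragraph it can continue until then.  By \eqref{eq:request-cost} it
makes at most \(\lceil d^2\sqrt b\rceil\le d^3\) requests.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Part (i) and the upper bounds in (ii) follow from Theorems~\ref{thm:upper}
and~\ref{thm:lower}, together with \(\dth\le\dai\).

For the lower bounds in (ii), we use the theorem of
\citet{christianson2026}: in every \(N\)-dimensional normed space, every
deterministic online algorithm for chasing convex bodies has competitive
ratio \(\Omega(N)\).  Give \(\Jcal_d\) the Frobenius norm if \(\bullet=\AI\)
and the operator norm if \(\bullet=\Th\).  It suffices to convert a
\(\rho\)-competitive rule on \(\SPD^d\) into a \(\rho\)-competitive algorithm
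in this normed space, whose dimension is \(d(d+1)/2\).

Given nonempty closed convex sets \(S_t\subset\Jcal_d\), run the rule on the
sets \((I+\varepsilon S_t)\cap\SPD^d\).  On any finite prefix these are
requests for all small \(\varepsilon\).  Write the outputs as
\(I+\varepsilon x_t^\varepsilon\), so that \(x_t^\varepsilon\in S_t\).
Uniformly for bounded \(x,y\),
\[
  d_\bullet(I+\varepsilon x,I+\varepsilon y)
  =\varepsilon\norm{x-y}+O(\varepsilon^2).
\]
If a feasible trajectory from \(0\) in the normed space has length \(L\), the
cost of the rule is therefore at most \(\rho\varepsilon L+O(\varepsilon^2)\).
In particular, each \(x_t^\varepsilon\) stays bounded as \(\varepsilon\to0\).
Let \(x_t\) be its limit along a fixed nonprincipal ultrafilter on the values
\(\varepsilon=1/k\).  Then \(x_t\in S_t\) depends only on \(S_1,\ldots,S_t\),
and \(\sum_t\norm{x_t-x_{t-1}}\le\rho L\).
\end{proof}

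\section{Proof of the Kronecker Obstruction}
\label{app:kronecker}

\begin{proof}[Proof of Theorem~\ref{thm:kronecker}]
Normalize \(P=G\otimes H\) by \(H_{11}=1\).  Write the leading \(2\times2\)
blocks of \(G\) and \(H\) as
\[
  \gamma\begin{pmatrix}1&x\\x&x^2+s\end{pmatrix},
  \qquad
  \begin{pmatrix}1&y\\y&y^2+s'\end{pmatrix},
  \qquad \gamma,s,s'>0.
\]
For \(\xi\in\R\), consider the channels
\[
  u_1=e_1\otimes e_1,
  \qquad
  u_2=e_2\otimes e_1-e_1\otimes e_2,
  \qquad
  u_\pm(\xi)=(e_2-\xi e_1\pm e_3)\otimes e_1.
\]
Direct computation gives
\begin{equation}
  \begin{gathered}
  P[u_1]=\gamma,
  \qquad
  P[u_2]=\gamma\bigl((x-y)^2+s+s'\bigr),\\
  \tfrac12\bigl(P[u_+(\xi)]+P[u_-(\xi)]\bigr)
  =\gamma\bigl((x-\xi)^2+s\bigr)+G_{33}.
  \end{gathered}
  \label{eq:kronecker-measurements}
\end{equation}

\emph{The requests.}
Let \(\varepsilon_1,\ldots,\varepsilon_n\) be independent uniform signs, and
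put
\[
  \xi_m=\sum_{j=m}^n\varepsilon_j16^j,
  \qquad
  r_m=(16^m/8)^2.
\]
The sequence runs through the levels \(m=n,n-1,\ldots,1\).  Level \(m\) has
\(n\) rounds, and each round consists of the four requests
\[
  P[u_1]=1,
  \qquad
  P[u_2]=2,
  \qquad
  P[u_+(\xi_m)]=r_m,
  \qquad
  P[u_-(\xi_m)]=r_m,
\]
in this order.

\emph{The offline trajectory.}
Let
\(S=\left(\begin{smallmatrix}1&\xi_1\\\xi_1&\xi_1^2+1\end{smallmatrix}\right)\)
and \(z_m=r_m-(\xi_1-\xi_m)^2-1\).  Since \(|\xi_1-\xi_m|\le16^m/15\) and
\(r_m\ge4\), we have \(r_m/3\le z_m\le r_m\).  Throughout level \(m\), use
\[
  G=S\oplus z_m\oplus I_{p-3},
  \qquad
  H=S\oplus I_{q-2}.
\]
This meets all four requests.  Since \(\det S=1\) and \(\tr S=\xi_1^2+2\), the
first move has Thompson length \(O(n)\).  Each later change of level
multiplies \(z_m\) by a factor bounded above and below by absolute constants.
Hence \(\OPT_{\Th}\le Cn\), and \(\OPT_{\AI}\le C\sqrt{pq}\,n\).

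\emph{The online cost.}
Call a round \emph{quiet} if the rule pays Thompson cost at most \(\log2\) in
total on its last three requests.  A level with no quiet round costs at least
\(n\log2\).  If level \(m\) has a quiet round, let \(P^{(m)}\) be the position
after the first request of its first quiet round, and denote its parameters
\(x,s\) by \(x_m,s_m\).  This position has \(\gamma=1\), and its values on the
other three channels are at most twice their targets.  By
\eqref{eq:kronecker-measurements},
\begin{equation}
  s_m\le4,
  \qquad
  |x_m-\xi_m|\le\sqrt{2r_m}\le16^m/4.
  \label{eq:quiet}
\end{equation}

Fix \(1\le m<n\).  Condition on the internal randomness of the rule and on
\(\varepsilon_{m+1},\ldots,\varepsilon_n\).  These determine its behavior
through level \(m+1\).  We claim that, with conditional probability at least
\(1/2\), levels \(m+1\) and \(m\) together cost at least \(m/2\).

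This is certain if level \(m+1\) has no quiet round.  Otherwise, since
\(\xi_m=\xi_{m+1}+\varepsilon_m16^m\), at least one value of
\(\varepsilon_m\) gives \(|x_{m+1}-\xi_m|\ge16^m\).  Consider that value.  If
level \(m\) has no quiet round, the cost is at least \(n\log2\ge m/2\).  If it
has one, \eqref{eq:quiet} gives \(|x_m-x_{m+1}|\ge\tfrac34\,16^m\).  For
\(u=(e_2-x_{m+1}e_1)\otimes e_1\), we then have
\[
  P^{(m+1)}[u]=s_{m+1}\le4,
  \qquad
  P^{(m)}[u]\ge(x_m-x_{m+1})^2\ge\tfrac9{16}\,256^m.
\]
Hence \(\dth(P^{(m+1)},P^{(m)})\ge\log(9\cdot256^m/64)\ge m\), which proves
the claim.

Each level belongs to at most two consecutive pairs.  Summing over \(m\),
\[
  2\,\E\cost_{\Th}\ge\sum_{m=1}^{n-1}\frac m4=\frac{n(n-1)}8,
\]
which is \eqref{eq:kronecker}.
\end{proof}

\end{document}
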